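# A Simple Proof of the Adaptive Sampling Bound for CUR Matrix Decomposition and the Nyström Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

CUR matrix decomposition and the Nyström approximation rebuild a matrix from a few of its own columns and rows. Wang and Zhang (2013) obtained relative-error bounds for both from one theorem on adaptive sampling. Their proof, like its later versions, builds an unbiased estimator from the sampled rows and computes its variance.

In this paper we prove the theorem without any estimator. We follow one number through the draws and show that each draw lowers it, on average, in proportion to its square. The only tools are the Pythagorean theorem and the Cauchy–Schwarz inequality. The proof needs no rank assumption and improves the factor $\rho/r_2$ to $\rho/(\rho+r_2)$. It also covers sampling without replacement and deterministic greedy selection.

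## 1. Introduction

Large data matrices are commonly replaced by low-rank approximations before they are stored or analyzed. The truncated singular value decomposition (SVD) is the most accurate choice, but its factors are dense and hard to interpret. Approximations made of actual columns and rows avoid both drawbacks, and the question is how to choose those columns and rows.

### 1.1 The CUR Matrix Decomposition and the Nyström Methods

Let $C$ contain some columns of $A\in\mathbb R^{m\times n}$ and let $R$ contain some of its rows. The CUR decomposition approximates $A$ by $CUR$ with $U=C^\dagger AR^\dagger$. For symmetric $A$, the choice $R=C^T$ gives the *modified Nyström method*.

If good columns and good rows are chosen separately, their squared errors may add up, which rules out a $1+\epsilon$ guarantee by that route. The main theorem of Wang and Zhang (2013) shows that one further round of row sampling, guided by the current residual, makes the contribution of the rows as small as desired. The theorem is also a component of the optimal CUR algorithms of Boutsidis and Woodruff (2014).

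### 1.2 Contributions and Outline

Our contribution is a short direct proof of this theorem, in the stronger form of Theorem 3. The proof computes what a single draw does to the error and then sums over the draws. Table 1 compares it with the original proof.

| | Wang and Zhang (2013) | This paper |
|---|---|---|
| Objects used | singular vectors, $\rho$ unbiased estimators, a comparison matrix | the residual after each draw |
| Assumption on $C$ | $\operatorname{rank}(C)=\operatorname{rank}(CC^\dagger A)$ | none |
| Choice of rows | i.i.d. | i.i.d., without replacement, or greedy |
| Factor | $\rho/r_2$ | $\rho/(\rho+r_2)$ |

*Table 1: The two proofs. Here $\rho$ is the rank of $C$ and $r_2$ is the number of added rows.*

Section 2 fixes the notation. Section 3 reviews the existing proofs and the ideas we borrow. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A. The proof of the main theorem, in Appendix A.1, relies on no cited result.

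## 2. Notation

We write $a^{(i)}$ for the $i$-th row of a matrix $A$, $A^\dagger$ for its Moore–Penrose inverse, and $A_k$ for its best rank-$k$ approximation. The Frobenius inner product is $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and its norm is $\|X\|_F$. The Euclidean norm of a vector is $\|x\|_2$.

The matrices $CC^\dagger$ and $R^\dagger R$ are the orthogonal projectors onto the column space of $C$ and the row space of $R$. An orthogonal projector $P$ of rank $\rho$ satisfies $P^TP=P$ and $\|P\|_F^2=\operatorname{tr}(P)=\rho$.

## 3. Previous Work

Section 3.1 recalls the adaptive sampling theorem and its known proofs. Section 3.2 describes the arguments closest to ours. Section 3.3 quotes a column selection result, which is needed only in the applications.

### 3.1 The Adaptive Sampling Algorithm

The algorithm is due to Deshpande et al. (2006), who built on Frieze et al. (2004). Given a matrix $R_1$ made of $r_1$ rows of $A$, it computes
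$$
B=A-AR_1^\dagger R_1,\qquad p_i=\frac{\|b^{(i)}\|_2^2}{\|B\|_F^2}\quad(i=1,\dots,m).
$$
It then makes $r_2\ge1$ independent draws, each of which returns row $i$ of $A$ with probability $p_i$. Appending the drawn rows to $R_1$ gives the output $R$.

If $B=0$, arbitrary rows may be appended. In that case $AR^\dagger R=A$, and the bounds of Lemma 1 and Theorem 3 are trivial.

**Lemma 1 (The Adaptive Sampling Bound; Wang and Zhang, 2013, Theorem 5).** *Let $A\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{m\times c}$ satisfy $\operatorname{rank}(C)=\operatorname{rank}(CC^\dagger A)=\rho$, where $\rho\le c\le n$. If $R$ is obtained from $R_1$ by adaptively sampling $r_2$ rows, then*
$$
\mathbb E\|A-CC^\dagger AR^\dagger R\|_F^2\le\|A-CC^\dagger A\|_F^2+\frac{\rho}{r_2}\|A-AR_1^\dagger R_1\|_F^2 .
$$

The original proof starts from the SVD of $CC^\dagger A$ and a lemma on its singular vectors. To each singular vector it attaches a reweighted average of the sampled residual rows, and it computes the mean and variance of that average. The averages are then shifted into the row space of $R$ and assembled into a comparison matrix, whose error is expanded along the singular vectors. Woodruff (2014, Section 4.2.2) presents the same argument. Boutsidis and Woodruff (2014, Section 4.1.1) derandomize it by discretizing the probabilities and using pairwise independent draws, at the cost of a factor of $4$.

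This argument can be condensed, and the singular vectors avoided, by phrasing it as approximate matrix multiplication (Drineas et al., 2006). Even then one has to design an estimator, compare it with the true projection, and compute its first two moments using the independence of the draws.

### 3.2 Analyses of Sequential Selection

Several works study related algorithms one step at a time, and we use their ideas.

Chen et al. (2025) analyze randomly pivoted Cholesky, which recomputes the probabilities after every draw. They exploit the fact that squared-length probabilities cancel the normalization in an elimination step. Epperly et al. (2025) extend this analysis to blocks of pivots proposed from a fixed distribution, which they process one at a time. Both papers iterate a matrix-valued expected residual map, after proving that it is monotone and concave in the semidefinite order.

For recomputed probabilities, Miller and Stovall (2026, Lemma 2.1 and Theorem 2.5) give a scalar analysis. They split the matrix along its SVD, bound the expected gain by Cauchy–Schwarz, and solve the resulting recursion for the total error. A gain that is quadratic in the remaining error, leading to a $1/t$ rate, is also classical for greedy algorithms (DeVore and Temlyakov, 1996; Altschuler et al., 2016).

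What we add is the choice of the quantity to follow, namely the squared norm of the part of the residual in the column space of $C$. It obeys a closed scalar recursion for every $C$, even though the probabilities are never updated. We have not found this proof of Lemma 1 in the literature.

### 3.3 The Near-Optimal Column Selection Algorithm

**Lemma 2 (Near-Optimal Column Selection; Boutsidis et al., 2014).** *Let $2\le k<\operatorname{rank}(A)$ and $0<\epsilon<1$. There is a randomized algorithm that selects at most $c=\frac{2k}{\epsilon}(1+o(1))$ columns of $A$, forming a matrix $C$ with*
$$
\mathbb E\|A-CC^\dagger A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2. \tag{1}
$$

## 4. Main Results

Section 4.1 states the adaptive sampling bound. Section 4.2 extends it to other ways of choosing rows, and Section 4.3 applies it to CUR and the Nyström approximation.

### 4.1 Adaptive Sampling

**Theorem 3 (Adaptive Sampling).** *Let $A\in\mathbb R^{m\times n}$, and let $C\in\mathbb R^{m\times c}$ be any matrix, of rank $\rho$. Let $R_1$ consist of rows of $A$, and let $R$ be obtained from $R_1$ by adaptively sampling $r_2\ge1$ rows. Then*
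$$
\mathbb E\|A-CC^\dagger AR^\dagger R\|_F^2\le\|A-CC^\dagger A\|_F^2+\frac{\rho}{\rho+r_2}\|A-AR_1^\dagger R_1\|_F^2 .
$$

The idea is as follows. Scale $A$ so that $\|B\|_F=1$, and let $f$ be the amount by which the current squared error exceeds $\|A-CC^\dagger A\|_F^2$. One draw lowers $f$ by at least $f^2/\rho$ on average. Hence $\rho/\mathbb Ef$, which is at least $\rho$ at the start, grows by at least one with every draw.

**Remark 4.** Theorem 3 contains Lemma 1, because $\rho/(\rho+r_2)\le\rho/r_2$. Taking $C=A_k$ gives Theorem 2.1 of Deshpande et al. (2006), with $k/(k+r_2)$ in place of $k/r_2$.

### 4.2 Other Selection Rules

The proof looks at only one draw at a time, so the draws need not be independent, or even random.

**Corollary 5 (Dependent and Deterministic Selection).** *Theorem 3 remains true when the $r_2$ rows are chosen one after another by either of the following rules, stopping early if the residual vanishes.*

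1. *Draw among the rows not yet drawn, with probabilities proportional to $p_i$.*
2. *Append to the current $R$ a row that makes $\|A-CC^\dagger AR^\dagger R\|_F$ smallest. For this rule the bound holds without the expectation.*

**Remark 6.** The second rule is the greedy algorithm for generalized column subset selection (Farahat et al., 2013), applied to rows with target $CC^\dagger A$. It gives a deterministic version of Lemma 1 without the discretization or the factor of $4$ in Boutsidis and Woodruff (2014).

### 4.3 Adaptive Sampling for CUR and the Nyström Approximation

**Corollary 7 (CUR and the Modified Nyström Method).** *Let $0<\epsilon<1$. Suppose that an algorithm $\mathcal A_{\rm col}$ selects at most $c\ge1$ columns and satisfies (1), both for $A$ and for $A^T$. Let $r_2\ge c/\epsilon-c$ be an integer.*

1. *Select columns $C$ and rows $R_1$ by $\mathcal A_{\rm col}$, and obtain $R$ from $R_1$ by adaptively sampling $r_2$ rows. With $U=C^\dagger AR^\dagger$,*
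$$\mathbb E\|A-CUR\|_F\le(1+\epsilon)\|A-A_k\|_F .$$
2. *Let $A$ be symmetric. Select columns $C_1$ by $\mathcal A_{\rm col}$, and obtain $C^T$ from $C_1^T$ by adaptively sampling $r_2$ rows. With $U=C^\dagger A(C^\dagger)^T$,*
$$\mathbb E\|A-CUC^T\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

With the algorithm of Lemma 2, CUR needs $c=\frac{2k}{\epsilon}(1+o(1))$ columns and $\lceil c/\epsilon\rceil$ rows, and the modified Nyström method needs $\lceil c/\epsilon\rceil$ columns. This recovers the error bounds in Theorems 8 and 10 of Wang and Zhang (2013), with $\lceil c/\epsilon\rceil$ in place of their $c+c/\epsilon$.

## 5. Conclusion

We have derived the adaptive sampling bound from the effect of a single draw on the error. The argument uses no singular vectors, no estimator, and no inequalities in the semidefinite order. It gives a smaller factor under fewer assumptions, and it treats the randomized and deterministic versions of the theorem together.

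## Appendix A. Proofs of the Adaptive Sampling Bounds

### A.1 The Proof of Theorem 3

The theorem is trivial if $B=0$ or $\rho=0$. Otherwise, scale $A$ so that $\|B\|_F=1$, and hence $p_i=\|b^{(i)}\|_2^2$. Let $\Pi_t$ be the orthogonal projector onto the span of the rows of $R_1$ and the first $t$ drawn rows. Put
$$
P=CC^\dagger,\qquad B_t=A(I-\Pi_t),\qquad f_t=\|PB_t\|_F^2 .
$$
Since $A-PA\Pi_t=(I-P)A+PB_t$, the Pythagorean theorem gives
$$
\|A-PA\Pi_t\|_F^2=\|A-PA\|_F^2+f_t. \tag{2}
$$
As $\Pi_{r_2}=R^\dagger R$, we must show that $\mathbb Ef_{r_2}\le\rho/(\rho+r_2)$.

*One draw.* Fix the first $t$ draws, and let $w_1,\dots,w_m$ be the rows of $B_t$, written as column vectors. The length of $w_i$ is the distance from $a^{(i)}$ to the current span. The span only grows, so $\|w_i\|_2^2\le\|b^{(i)}\|_2^2=p_i$.

Suppose that row $i$ is drawn next. If $w_i=0$, nothing changes. Otherwise the span gains the orthogonal unit direction $u=w_i/\|w_i\|_2$. Then $B_{t+1}=B_t(I-uu^T)$, and the Pythagorean theorem gives $f_t-f_{t+1}=\|PB_tu\|_2^2$. Therefore
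$$
\mathbb E\big[f_t-f_{t+1}\,\big|\,\text{first }t\text{ draws}\big]
=\sum_{i:\,w_i\ne0}\frac{p_i}{\|w_i\|_2^2}\,\|PB_tw_i\|_2^2
\;\ge\;\|PB_tB_t^T\|_F^2
\;\ge\;\frac{f_t^2}{\rho}. \tag{3}
$$
The first inequality holds because the vectors $PB_tw_i$ are the columns of $PB_tB_t^T$. The second is Cauchy–Schwarz, since $f_t=\langle P,\,PB_tB_t^T\rangle$ and $\|P\|_F^2=\rho$.

*Summing over the draws.* The sequence $x_t=\mathbb Ef_t$ is nonincreasing, and $x_0=\|PB\|_F^2\le1$. We may assume that $x_{r_2}>0$. Taking expectations in (3) gives
$$
\rho\,(x_t-x_{t+1})\ge\mathbb E[f_t^2]\ge x_t^2\ge x_tx_{t+1},
\qquad\text{that is,}\qquad
\frac{\rho}{x_{t+1}}\ge\frac{\rho}{x_t}+1 .
$$
Hence $\rho/x_{r_2}\ge\rho/x_0+r_2\ge\rho+r_2$. $\blacksquare$

### A.2 The Proof of Corollary 5

We keep the notation of Appendix A.1. It suffices to show that, given the past, each step lowers $f_t$ by at least $f_t^2/\rho$ in expectation. If $B_t=0$, we set all later $f_s$ to zero and there is nothing to prove. So let $B_t\ne0$.

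Under the first rule, a row with $w_i\neq0$ has not yet been drawn, and it has $p_i>0$. Thus the rule is well defined, and it selects this row with probability at least $p_i$. The sum in (3) can therefore only increase.

By (2), the second rule maximizes $f_t-f_{t+1}$ over all rows. This maximum is at least the weighted average in (3). $\blacksquare$

### A.3 The Proof of Corollary 7

For every $\rho\le c$ we have $\rho/(\rho+r_2)\le c/(c+r_2)\le\epsilon$.

For the first part, apply Theorem 3 conditionally on $C$ and $R_1$, and then use (1):
$$
\mathbb E\|A-CUR\|_F^2
\le\mathbb E\|A-CC^\dagger A\|_F^2+\epsilon\,\mathbb E\|A-AR_1^\dagger R_1\|_F^2
\le(1+\epsilon)^2\|A-A_k\|_F^2 .
$$

For the second part, let $P_1=C_1C_1^\dagger$ and $P=CC^\dagger$, so that $CUC^T=PAP$. The map $X\mapsto PXP$ is an orthogonal projection for the Frobenius inner product. It fixes $P_1AP$, because $PP_1=P_1$. Hence $\|A-PAP\|_F\le\|A-P_1AP\|_F$.

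Now apply Theorem 3 conditionally on $C_1$, with $C_1$, $C_1^T$ and $C^T$ in the roles of $C$, $R_1$ and $R$. By symmetry $\|A-AP_1\|_F=\|A-P_1A\|_F$, so
$$
\mathbb E\|A-CUC^T\|_F^2\le(1+\epsilon)\,\mathbb E\|A-P_1A\|_F^2\le(1+\epsilon)^2\|A-A_k\|_F^2 .
$$

Both claims now follow from $(\mathbb EZ)^2\le\mathbb E[Z^2]$. $\blacksquare$

## References

J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. In *ICML*, 2016. arXiv:1605.08795.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014.

C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. In *STOC*, 2014. Full version: arXiv:1405.7910.

Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025. arXiv:2207.06503.

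A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.

E. N. Epperly, J. A. Tropp, and R. J. Webber. Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky. arXiv:2410.03969, revised 2025.

A. K. Farahat, A. Ghodsi, and M. S. Kamel. A fast greedy algorithm for generalized column subset selection. arXiv:1312.6820, 2013.

A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6), 2004.

K. S. Miller and L. Stovall. BatchMax sampling for low-rank factorization. arXiv:2612.00508, 2026.

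S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013. arXiv:1303.4207.

D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science*, 10(1–2), 2014. arXiv:1411.4357.
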